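\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Example}[theorem]{Example}
\newenvironment{example}{\begin{Example}\normalfont}{\end{Example}}
\newproof{proof}{Proof}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mp}{{\mathcal{M}'}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\fto}{\Rightarrow}
\newcommand{\dia}{\langle\varrho\rangle}
\newcommand{\fK}{\mathit{fK}}
\newcommand{\fKo}{\mathit{fK}_{\!\otimes}}
\newcommand{\fPDLo}{\mathit{fPDL}_{\otimes}}
\newcommand{\Zmax}{Z_{\max}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\myend}{\mbox{}\hfill$\Box$}

\begin{document}
\begin{frontmatter}

\title{Finite bases for the Hennessy--Milner theorem\\
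on fuzzy directed simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known Hennessy--Milner theorem for fuzzy directed simulations uses two
connectives, $a\otimes\varphi$ and $a\to\varphi$, for every truth value~$a$. We
ask whether finitely many operators can replace these families. The operators
must be safe, that is, preserved under fuzzy directed simulations. Over the
\L{}ukasiewicz structure, we prove that no finite set of safe piecewise linear
operators, modal or not, and safe quadratic connectives can replace even the
first family. The bound on the degree is sharp: the cubic connective
$u-(u-v)^3/3$, with the constants $0$ and $1$, replaces both families as well
as conjunction and disjunction. Over the product structure, a single operator
can replace the first family, but it is undecidable whether the operator
defined by a given positive formula does so.
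\end{abstract}

\begin{keyword}
fuzzy directed simulation \sep Hennessy--Milner property \sep
non-expansive connective \sep undecidability
\end{keyword}
\end{frontmatter}

\section{Introduction}

A Hennessy--Milner theorem identifies a behavioral relation between
image-finite systems with a relation defined by a modal
language~\cite{HM85}. For directed simulations, the language consists of the
positive modal formulas~\cite{KdR97}. In many-valued logics such theorems come
in two kinds. Those of the first kind describe when two states give the same
value to all formulas. Algebraic criteria for them are known for
crisp~\cite{MM18} and for many-valued accessibility relations~\cite{Dia20}.
Those of the second kind recover the exact degree of similarity of two states
from the values of formulas. They have been proved for probabilistic
systems~\cite{vBW05}, fuzzy Kripke models~\cite{Ngu22,WSPK18}, and
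coalgebras~\cite{FGH23,KKK21}.

Nguyen~\cite{Ngu26} recently defined fuzzy directed simulations and proved a
theorem of the second kind for them. His language is the positive fragment of
a logic $\fKo$. Besides truth constants, lattice connectives, boxes, and
diamonds, it has the connectives $a\otimes\varphi$ and $a\to\varphi$ for every
truth value~$a$. He asked whether the theorem survives in the logic $\fK$,
which lacks $a\otimes\varphi$.

\subsection{Motivation}

Infinite families of connectives are a common feature of theorems of the second
kind. The logics of~\cite{vBW05,KKK21,WSPK18} have a shift for every rational
number in $[0,1]$, and those of~\cite{FGH23,GSW26,Ngu22} have connectives
indexed by truth values. Continuous logic, in contrast, needs only finitely
many connectives to approximate all continuous ones~\cite{BYU10}. Its
connectives are of no use here, since they can enlarge the difference between
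two states and thereby destroy the degree that is to be measured.

This suggests a broader form of Nguyen's question. Can the infinite families be
traded for finitely many operators that are preserved under fuzzy directed
simulations? If so, how simple can these operators be, and can suitable ones be
recognized? We are not aware of earlier answers to these questions.

\subsection{Our contributions}

We call an operator \emph{safe} if it is preserved under fuzzy directed
simulations, and a set of operators a \emph{base} if the Hennessy--Milner
theorem holds for the language it generates. We prove three results.

First, over the \L{}ukasiewicz structure, positive $\fK$ does not become a base
when one adds finitely many safe piecewise linear operators and safe quadratic
connectives (Theorem~\ref{thm:lower}). The piecewise linear operators may have
any arity and may inspect the whole model. They may be defined with programs,
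first-order quantifiers, weighted means, or fixed points.

Second, over the same structure, the constants $0$ and $1$, the modalities, and
the connective
\[ m_3(u,v)=u-(u-v)^3/3 \]
form a base (Corollary~\ref{cor:base}). In fact, terms built from $0$, $1$, and
$m_3$ uniformly approximate every monotone map $[0,1]^k\to[0,1]$ that is
non-expansive in the maximum norm (Theorem~\ref{thm:dense}). Thus three is the
least degree for which finitely many safe polynomial connectives suffice.

Third, over the product structure, adding $\frac12\otimes\varphi$ to positive
$\fK$ gives a base. It is nevertheless undecidable whether the operator defined
by a given positive formula of $\fKo$ has this effect
(Theorem~\ref{thm:undec}).

As special cases, these results answer Nguyen's question negatively for the
\L{}ukasiewicz and product structures.

\subsection{The structure of this work}

Section~\ref{sec:prel} fixes the terminology and states the earlier results
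that we use. Section~\ref{sec:luk} deals with the \L{}ukasiewicz structure and
Section~\ref{sec:prod} with the product structure. Concluding remarks are in
Section~\ref{sec:conc}, and the proofs are collected in \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

\subsection{Fuzzy modal logics and fuzzy directed simulations}

We follow the notation of~\cite{Ngu26}, with $L=[0,1]$. In the G\"odel,
product, and \L{}ukasiewicz structures, $a\otimes b$ equals $\min\{a,b\}$,
$ab$, and $\max\{0,a+b-1\}$, respectively. The residuum $a\fto b$ equals $1$ if
$a\le b$. Otherwise it equals $b$, $b/a$, and $1-a+b$, respectively.

Fix a finite non-empty set $\Sigma_A$ of actions and a non-empty set $\Sigma_P$
of propositions. A \emph{fuzzy frame} $\F$ has a non-empty domain $\Delta$ and
a map $\varrho^\F:\Delta\times\Delta\to L$ for each $\varrho\in\Sigma_A$. If
$\varrho^\F(x,y)>0$, then $y$ is a \emph{successor} of~$x$. The frame is
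\emph{image-finite} if every state has finitely many successors. A \emph{fuzzy
Kripke model} $\M$ adds a map $p^\M:\Delta\to L$ for each $p\in\Sigma_P$. When
we describe a frame or a model, all degrees that are not mentioned are~$0$.

The \emph{positive formulas} of $\fKo$ are given by
\[
\varphi::= a\mid p\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid
a\to\varphi\mid a\otimes\varphi\mid[\varrho]\varphi\mid\dia\varphi
\qquad(a\in L,\ p\in\Sigma_P,\ \varrho\in\Sigma_A).
\]
Those of $\fK$ do not use $a\otimes\varphi$. The connectives $\land$, $\lor$,
$\to$, $\otimes$ are evaluated pointwise by $\min$, $\max$, $\fto$, $\otimes$,
and
\[
([\varrho]\varphi)^\M(x)=\inf_y\,(\varrho^\M(x,y)\fto\varphi^\M(y)),\qquad
(\dia\varphi)^\M(x)=\sup_y\,(\varrho^\M(x,y)\otimes\varphi^\M(y)).
\]
Positive $\fPDLo$ also allows test-free regular programs inside the modalities.

A \emph{fuzzy directed simulation} between $\M$ and $\Mp$ is a map
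$Z:\Delta^\M\times\Delta^\Mp\to L$ such that, for all $x$, $x'$, $p$,
and~$\varrho$,
\begin{align}
&Z(x,x')\le(p^\M(x)\fto p^\Mp(x')),\label{eq:atom}\\
&\forall y\,\exists y'\quad Z(x,x')\otimes\varrho^\M(x,y)\le
  \varrho^\Mp(x',y')\otimes Z(y,y'),\label{eq:forth}\\
&\forall y'\,\exists y\quad Z(x,x')\otimes\varrho^\Mp(x',y')\le
  \varrho^\M(x,y)\otimes Z(y,y').\label{eq:back}
\end{align}
A formula $\varphi$ is \emph{preserved} under $Z$ if
$Z(x,x')\le(\varphi^\M(x)\fto\varphi^\Mp(x'))$ for all $x$ and~$x'$. For our
three structures, Theorems~3.4 and~3.7 of~\cite{Ngu26} give the following.

\begin{theorem}[\cite{Ngu26}]\label{thm:nguyen}
Between any image-finite models $\M$ and $\Mp$ there is a greatest fuzzy
directed simulation $\Zmax$, and
\[
\Zmax(x,x')=\inf\{\varphi^\M(x)\fto\varphi^\Mp(x')\mid
\varphi\text{ is a positive formula of }\fKo\}.
\]
If the models have finite domains, then the positive formulas of $\fPDLo$ are
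also preserved under $\Zmax$.
\end{theorem}

\subsection{Operators and bases}

A $k$-ary \emph{operator} $O$ assigns a map $O^\F(f_1,\dots,f_k):\Delta\to L$
to every image-finite fuzzy frame $\F$ with domain $\Delta$ and all
$f_1,\dots,f_k:\Delta\to L$. A formula with $k$ variables defines a $k$-ary
operator. A \emph{connective} is an operator that applies a fixed function
$L^k\to L$ pointwise, and we identify it with this function. We write $\K$ for
the set of operators of positive $\fK$: all constants $a$, all connectives
$a\to(\cdot)$, the connectives $\land$ and $\lor$, and the modalities.

The \emph{formulas over} a set $\Theta$ of operators are built from
propositions by members of~$\Theta$. Given $\M$ and $\Mp$, put
\[
\Lambda_\Theta(x,x')=\inf\{\varphi^\M(x)\fto\varphi^\Mp(x')\mid
\varphi\text{ is a formula over }\Theta\}.
\]
We call $\Theta$ a \emph{base} if $\Lambda_\Theta=\Zmax$ for all image-finite
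$\M$ and~$\Mp$. Nguyen's question is whether $\K$ is a base.

An operator $O$ is \emph{safe} if $O(p_1,\dots,p_k)$ is preserved under all
fuzzy directed simulations between image-finite models for the propositions
$p_1,\dots,p_k$. It is \emph{safe on finite frames} if this holds for models
with finite domains. By Theorem~\ref{thm:nguyen}, positive formulas of $\fKo$
define safe operators. If all members of $\Theta$ are safe, then
$\Zmax\le\Lambda_\Theta$, by induction on formulas. Conversely, if $\Sigma_P$
is infinite, then every member of a base is safe.

Over the \L{}ukasiewicz structure, a connective $f$ is safe iff
\begin{equation}\label{eq:safe}
f(u)-f(v)\le\max\{0,\,u_1-v_1,\dots,u_k-v_k\}\qquad\text{for all }u,v\in L^k.
\end{equation}
Sufficiency is immediate, and necessity follows by considering one-state models
without edges. Condition~\eqref{eq:safe} says that $f$ is monotone and
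non-expansive in the maximum norm.

\subsection{Domino systems}

A \emph{domino system} is a triple $D=\langle T,C_0,C_1\rangle$, where $T$ is a
finite non-empty set and $C_0,C_1\subseteq T\times T$. Put $d_0=(1,0)$ and
$d_1=(0,1)$. A \emph{periodic tiling} for $D$ is a map
$\pi:(\mathbb Z/N\mathbb Z)^2\to T$, for some $N\ge1$, such that
$\langle\pi(z),\pi(z+d_i)\rangle\in C_i$ for all $z$ and $i\in\{0,1\}$. It is
undecidable whether a given domino system has a periodic tiling~\cite{GK72}.

\section{Finite bases over the \L{}ukasiewicz structure}\label{sec:luk}

Throughout this section, the underlying structure is the \L{}ukasiewicz one. We
first give the lower bound and then the connective that matches it. See
\ref{sec:proofs} for the proofs.

A connective is \emph{quadratic} if it is a polynomial of total degree at most
two. An operator $O$ is \emph{piecewise linear} if, for every finite set
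$\Delta$ and every $x\in\Delta$, there is a finite set of affine functions of
the numbers $\varrho^\F(y,z)$ and $f_i(y)$ with the following property: for
every frame $\F$ on $\Delta$ and all $f_1,\dots,f_k$, one of these functions
takes the value $O^\F(f_1,\dots,f_k)(x)$. By quantifier elimination, this holds
whenever $O$ is first-order definable in linear real arithmetic on each finite
domain. This covers the operators defined in $\fPDLo$ or in first-order
\L{}ukasiewicz logic, also with weighted means and with least and greatest
fixed points.

\begin{example}\label{ex:models}
For $c\in L$, let $\F_c$ be the frame on $\{x,y,z\}$ with
$\varrho(x,y)=\varrho(x,z)=1-c$. For $0<\delta<1$, let $\M_\delta$ and
$\M'_\delta$ be the models on $\F_\delta$ with
\[
p^{\M_\delta}(y)=p^{\M_\delta}(z)=1,\qquad
p^{\M'_\delta}(y)=1,\quad p^{\M'_\delta}(z)=\delta.
\]
By~\eqref{eq:atom}, $\Zmax(y,z)$ and $\Zmax(z,z)$ are at most~$\delta$.
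Then~\eqref{eq:back} gives
$\Zmax(x,x)\otimes(1-\delta)\le(1-\delta)\otimes\delta=0$, so
$\Zmax(x,x)\le\delta$. The formula $[\varrho]((1-\delta)\otimes p)$ witnesses
this bound, since its values at $x$ are $1$ and~$\delta$. It uses a
multiplication that depends on~$\delta$.
\myend
\end{example}

\begin{theorem}\label{thm:lower}
Over the \L{}ukasiewicz structure, let $\Theta$ be a finite set of operators
that are safe on finite frames. Suppose that each of them is piecewise linear
or is a quadratic connective. Then, for some rational $\delta\in(0,1)$, the
models $\M_\delta$ and $\M'_\delta$ satisfy
\[ \Zmax(x,x)\le\delta<\tfrac98\delta\le\Lambda_{\K\cup\Theta}(x,x). \]
In particular, no subset of $\K\cup\Theta$ is a base.
\end{theorem}

Since $\Lambda_{\K\cup\Theta}$ is an infimum, it is not enough to show that no
formula attains the degree~$\delta$. We need a bound that is uniform over all
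formulas. It comes from the potential
\[
\Phi(s,t)=g(t)+\tfrac12\,g(1-s),\qquad\text{where}\quad
g(v)=\begin{cases}
v&\text{if }v\le0,\\
v-v^2&\text{if }0\le v\le\frac12,\\
\frac14&\text{if }v\ge\frac12.
\end{cases}
\]
The function $g$ is concave, non-decreasing, and $1$-Lipschitz, and
$g(v)\le v$. Hence $\Phi$ is concave on $\mathbb R^2$, non-increasing in $s$,
and non-decreasing in~$t$. Moreover, $\Phi(s,t)\le(s\fto t)$ for $s,t\in L$.
As $g(\delta)\ge\frac78\delta$ for $0<\delta\le\frac18$,
Theorem~\ref{thm:lower} follows from Example~\ref{ex:models} and the next
lemma.

\begin{lemma}\label{lem:inv}
Let $\Theta$ be as in Theorem~\ref{thm:lower}. There is a rational
$\delta\in(0,\frac1{128}]$ such that every formula $\varphi$ over
$\K\cup\Theta$ satisfies
\begin{align}
\Phi\big(\varphi^{\M_\delta}(z),\varphi^{\M'_\delta}(z)\big)&\ge g(\delta),
\label{eq:leaf}\\
\Phi\big(\varphi^{\M_\delta}(x),\varphi^{\M'_\delta}(x)\big)&\ge
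g(\delta)+\delta/4.\label{eq:root}
\end{align}
\end{lemma}

Its proof uses one auxiliary result for each kind of operator. The first
combines a Lipschitz condition with the two-point argument behind the max-min
representation of piecewise linear functions~\cite{Ovc02}.

\begin{lemma}\label{lem:affine}
Let $C\subseteq\mathbb R^n$ be convex with non-empty interior, and let
$\ell_1,\dots,\ell_N$ be linear forms on $\mathbb R^n$. Suppose that
$h:C\to\mathbb R$ agrees at each point with a member of a fixed finite set of
affine functions, and that
\[ h(P)-h(P')\le\max\{0,\ell_1(P-P'),\dots,\ell_N(P-P')\}
\qquad\text{for all }P,P'\in C. \]
Then there is a finite set $\A$ of functions of the form
$b+\sum_j\lambda_j\ell_j$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$, such
that for all $P,P'\in C$ some $A\in\A$ satisfies $h(P)\le A(P)$ and
$h(P')\ge A(P')$.
\end{lemma}

\begin{lemma}\label{lem:quad}
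Let $f$ be a safe $k$-ary quadratic connective with
$f(1,\dots,1)-f(0,\dots,0)=1$. There are $\lambda_1,\dots,\lambda_k\ge0$ with
sum $1$ such that $\Phi(f(s),f(t))\ge\sum_i\lambda_i\Phi(s_i,t_i)$ for all
$s,t\in L^k$.
\end{lemma}

If only connectives are added, the language does not even determine which pairs
of states have degree~$1$.

\begin{proposition}\label{prop:same}
Let $\Theta$ be a finite set of safe connectives, each piecewise linear or
quadratic. There are two models on $\{x,y,z\}$ such that $\Zmax(x,x)<1$,
although every formula over $\K\cup\Theta$ has the same value at $x$ in both.
\end{proposition}

We turn to the matching construction. For a real number $\gamma>1$, let
\[ m_\gamma(u,v)=u-\sgn(u-v)\,|u-v|^\gamma/\gamma. \]
This value lies between $u$ and~$v$. The partial derivatives are
$1-|u-v|^{\gamma-1}$ and $|u-v|^{\gamma-1}$. They are non-negative on $L^2$ and
sum to $1$, so $m_\gamma$ is a safe connective. Note that $m_3$ is a cubic
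polynomial and that $m_2$ consists of two quadratic pieces.

\begin{theorem}\label{thm:dense}
Let $\gamma>1$ and $k\ge1$. A function $f:L^k\to L$ satisfies~\eqref{eq:safe}
iff it is a uniform limit of functions defined by terms over
$\{0,1,m_\gamma\}$.
\end{theorem}

\begin{corollary}\label{cor:base}
Over the \L{}ukasiewicz structure, the finite set
$\{0,1,m_\gamma\}\cup\{[\varrho],\dia\mid\varrho\in\Sigma_A\}$ is a base for
every $\gamma>1$.
\end{corollary}

We close this section with three remarks.
\begin{itemize}
\item Consider bases that consist of the modalities and finitely many safe
connectives. If the connectives are polynomials, then the least possible bound
on their degrees is three. If they may have finitely many polynomial pieces, it
is two. Both statements follow from Theorem~\ref{thm:lower} and
Corollary~\ref{cor:base}, and they remain true when all of $\K$ is added.

\item The gap in Theorem~\ref{thm:lower} must depend on~$\Theta$. Let $0<e<1$
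and $\Theta=\{(1-e)\otimes(\cdot)\}$. Given $b\in L$, choose an integer $n\ge0$
with $r=ne-(1-b)\in[0,e)$. Applying the multiplication $n$ times and then
$(1-r)\to(\cdot)$ gives the map $v\mapsto\max\{r,\,v-(1-b)\}$. Replace each
$b\otimes(\cdot)$ in a positive formula $\varphi$ of $\fKo$ in this way. By
induction, the values of the new formula lie between those of $\varphi$ and
$\varphi+e$. Thus $\Lambda_{\K\cup\Theta}\le\Zmax+e$.

\item Theorem~\ref{thm:dense} does not involve modalities, so it also applies
to the non-expansive fuzzy modal logic of~\cite{GSW26,WSPK18}. All operations
of that logic are non-expansive. Hence each of its formulas is a uniform limit
of formulas that use only $0$, involutive negation, $m_3$, and its diamond.
\end{itemize}

\section{Recognizing bases over the product structure}\label{sec:prod}

In this section, the underlying structure is the product one. Here one
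multiplication is enough, and it need only be available at one pair of states
at a time. The proofs are again in \ref{sec:proofs}.

\begin{lemma}\label{lem:half}
Let $\Theta\supseteq\K$ be a set of safe operators. Suppose that for all
image-finite $\M$ and $\Mp$, all $y\in\Delta^\M$ and $y'\in\Delta^\Mp$, and
every formula $\varphi$ over $\Theta$, there is a formula $\psi$ over $\Theta$
with
\[ \psi^\M(y)\ge\tfrac12\varphi^\M(y)\qquad\text{and}\qquad
\psi^\Mp(y')\le\tfrac12\varphi^\Mp(y'). \]
Then $\Theta$ is a base. In particular, $\K\cup\{\frac12\otimes(\cdot)\}$ is a
base.
\end{lemma}

\begin{theorem}\label{thm:undec}
Over the product structure, it is undecidable whether $\K\cup\{\theta\}$ is a
base for a given positive formula $\theta$ of $\fKo$. This holds even if
$\theta$ has three variables, one action, one occurrence of $\otimes$, and no
constants other than $0$, $\frac12$, and~$1$. It also holds if bases are
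defined using only models with finite domains.
\end{theorem}

The idea is to hide the multiplication behind a test, which releases it only at
states where a given two-valued modal formula can be falsified. Encoding an
undecidable problem in the validity of a modal formula is a classical
technique; see~\cite{Tho82}.

We write two-valued modal formulas with $\Box$, $\Diamond$, $0$, and $1$, and
call them \emph{closed} if they have no variables. Fix $\varrho\in\Sigma_A$ and
read $\Box$ and $\Diamond$ in fuzzy models as $[\varrho]$ and~$\dia$. Let
$\alpha$ be a two-valued formula of modal depth $d$ with no variable other than
$q$, in which $q$ occurs only in the scope of modalities. Let $H(q,\bar q)$ be
the negation normal form of $\alpha$, with $\lnot q$ replaced by a new
variable~$\bar q$. Define
\[
G(q,\bar q)=\bigwedge_{i=0}^{d}\Box^i(q\lor\bar q),\qquad
\theta_\alpha(p,q,\bar q)=
\big((\tfrac12\otimes p)\land G(q,\bar q)\big)\lor H(q,\bar q).
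\]
A \emph{closed instance} of $\alpha$ is a formula $\alpha[\beta/q]$ with
$\beta$ closed.

\begin{lemma}\label{lem:gate}
Let $\alpha$ be as above and let $\Theta=\K\cup\{\theta_\alpha\}$.
\begin{enumerate}
\item If every state of every image-finite two-valued frame falsifies some
closed instance of $\alpha$, then $\Theta$ is a base.
\item If $\alpha$ is true under all valuations at some state of a finite
two-valued frame, then some fuzzy Kripke model with a finite domain has states
$x$ and $x'$ with $\Lambda_\Theta(x,x')=1$ and $\Zmax(x,x')\le\frac12$.
\end{enumerate}
\end{lemma}

Taking $\alpha=1$ in the second assertion shows that $\K$ is not a base. Now
let $D=\langle T,C_0,C_1\rangle$ be a domino system. We may assume that
$T=\{3,\dots,n\}$. For $0\le j\le n$ and $i\in\{0,1\}$, put
\[
\mu_j=\Diamond(\Diamond^j1\land\Box^{j+1}0),\quad
\tau=\bigvee_{j\in T}\mu_j,\quad
\Diamond_i\varphi=\Diamond(\mu_i\land\Diamond(\tau\land\varphi)),\quad
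\Box_i\varphi=\lnot\Diamond_i\lnot\varphi.
\]
Let $\alpha_D$ be the conjunction of the following three formulas:
\begin{align}
&\Diamond1\land\Box\Big(\tau\land\bigwedge_{i\in\{0,1\}}\Big(\Diamond_i1\land
 \bigwedge_{\langle j,l\rangle\in T^2\setminus C_i}
 \lnot(\mu_j\land\Diamond_i\mu_l)\Big)\Big),\label{eq:tiles}\\
&\Box q\to\Box(\Box_0q\land\Box_1q),\label{eq:closure}\\
&\Box(\Diamond_0\Diamond_1q\to\Box_1\Box_0q).\label{eq:commute}
\end{align}

\begin{lemma}\label{lem:tiling}
If $D$ has a periodic tiling, then $\alpha_D$ is true under all valuations at
some state of a finite two-valued frame. If all closed instances of $\alpha_D$
are true at some state of an image-finite two-valued frame, then $D$ has a
periodic tiling.
\end{lemma}

By the last two lemmas, $\K\cup\{\theta_{\alpha_D}\}$ is a base if $D$ has no
periodic tiling. Otherwise it is not a base, and there is a counterexample with
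a finite domain. This proves Theorem~\ref{thm:undec}.

Over the G\"odel structure, $a\otimes\varphi$ is equivalent to $a\land\varphi$,
so $\K$ is a base by Theorem~\ref{thm:nguyen}. The three structures therefore
behave in three different ways.

\begin{corollary}
Let $\Theta$ range over the finite sets of operators defined by positive
formulas of $\fKo$ with rational constants. Then $\K\cup\Theta$ is always a
base over the G\"odel structure and never a base over the \L{}ukasiewicz
structure. Over the product structure, it is undecidable whether it is a base.
\end{corollary}

\section{Conclusions}\label{sec:conc}

We have studied how far the language in the Hennessy--Milner theorem
of~\cite{Ngu26} can be reduced. Over the \L{}ukasiewicz structure, infinitely
many operators are unavoidable if one uses only safe piecewise linear operators
and safe quadratic connectives, whereas one cubic connective is enough. Over
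the product structure, one additional operator can make positive $\fK$
sufficient, but no algorithm recognizes the operators that do.

Two questions remain open. One is to characterize all finite sets of safe
polynomial connectives that, together with the modalities, form a base over the
\L{}ukasiewicz structure. The other is the exact degree of unsolvability of the
problem in Theorem~\ref{thm:undec}.

\appendix
\section{Proofs}\label{sec:proofs}

This appendix proves the results of Sections~\ref{sec:luk} and~\ref{sec:prod}.
We start with the two auxiliary results needed for Lemma~\ref{lem:inv}.

\begin{proof}[of Lemma~\ref{lem:affine}]
The assumed inequality makes $h$ continuous. Let $\A$ consist of those given
affine functions that agree with $h$ on some open ball contained in~$C$. Each
of the other given functions agrees with $h$ on a nowhere dense set. So the
points at which $h$ agrees with a member of $\A$ are dense in~$C$. They also
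form a closed subset of $C$, and hence they exhaust~$C$.

Let $A_0$ be the linear part of some $A\in\A$. Then
$A_0(v)\le\max\{0,\ell_1(v),\dots,\ell_N(v)\}$ for all small $v$, and thus for
all~$v$. By the separation theorem, $A_0$ lies in the convex hull of
$0,\ell_1,\dots,\ell_N$. So $A$ has the required form.

Given $P,P'\in C$, put $P_r=P'+r(P-P')$ and
\[ \kappa(r)=h(P_r)-(1-r)h(P')-rh(P)\qquad(0\le r\le1). \]
Then $\kappa(0)=\kappa(1)=0$. By continuity, $[0,1]$ splits into finitely many
non-degenerate closed intervals, on each of which $h(P_r)=A(P_r)$ for a single
$A\in\A$. It suffices to find such an interval on which $\kappa$ has a zero and
a non-negative slope. Indeed, the affine extension of $\kappa$ from that
interval is then non-positive at $0$ and non-negative at $1$, which gives the
two inequalities. If the slope on the first interval is non-negative, take that
interval. Otherwise, let $r_0$ be the least positive zero of~$\kappa$. Then
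$\kappa<0$ on $(0,r_0)$, and we take the interval that contains a left
neighborhood of~$r_0$.
\myend
\end{proof}

\begin{proof}[of Lemma~\ref{lem:quad}]
Since $f$ takes values in $L$, we have $f(0,\dots,0)=0$. Write
$f(u)=\sum_i\lambda_iu_i+\frac12u^{\mathsf T}Qu$ with $Q$ symmetric.
By~\eqref{eq:safe}, the partial derivatives of $f$ are non-negative on $L^k$
and their sum is at most~$1$. This sum is an affine function, and its value at
the center of the cube is $f(1,\dots,1)-f(0,\dots,0)=1$. So it is
identically~$1$. Hence $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and every row and
column of $Q$ sums to~$0$.

Evaluating the $i$-th partial derivative at the characteristic vector of
$\{j\mid Q_{ij}<0\}$ gives $\lambda_i\ge\frac12\sum_j|Q_{ij}|$. For $u\in L^k$,
put $E(u)=\sum_i\lambda_iu_i$, $w_i=u_i-E(u)$, and
$V(u)=\sum_i\lambda_iw_i^2$. Then
\begin{equation}\label{eq:var}
|f(u)-E(u)|=\tfrac12|w^{\mathsf T}Qw|
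\le\tfrac14\sum_{i,j}|Q_{ij}|(w_i^2+w_j^2)\le V(u).
\end{equation}
Given $t\in L^k$, let $u_i=\min\{t_i,\frac12\}$. The functions $f$ and $g$ are
monotone, $g$ is $1$-Lipschitz, and $E(u)\in[0,\frac12]$. Therefore
\[
g(f(t))\ge g(f(u))\ge E(u)-E(u)^2-V(u)
=\sum_i\lambda_i(u_i-u_i^2)=\sum_i\lambda_ig(t_i).
\]
The function $u\mapsto1-f(1-u_1,\dots,1-u_k)=E(u)-\frac12u^{\mathsf T}Qu$ is
also monotone and also satisfies~\eqref{eq:var}. The same computation thus
gives $g(1-f(s))\ge\sum_i\lambda_ig(1-s_i)$. The claim follows from these two
inequalities.
\myend
\end{proof}

\begin{proof}[of Lemma~\ref{lem:inv}]
The connectives $\land$ and $\lor$ and the modalities are safe and piecewise
linear, so we may assume that they belong to~$\Theta$. We first analyze the
operators on all frames $\F_c$ at once, and only then choose~$\delta$.

\medskip\noindent\emph{The operators at $y$ and $z$.}
Let $O\in\Theta$ be $k$-ary. A fuzzy relation supported on a single pair of
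states without successors satisfies~\eqref{eq:forth} and~\eqref{eq:back}. By
safety, the value of $O$ at $y$ or at $z$ in any $\F_c$ is therefore given by a
single function $h_O:L^k\to L$ of the values of the arguments at that state,
and $h_O$ satisfies~\eqref{eq:safe}. Consequently, for every $\delta$ and every
formula $\varphi$ over $\K\cup\Theta$,
\begin{equation}\label{eq:leaves}
\varphi^{\M_\delta}(y)=\varphi^{\M_\delta}(z)=\varphi^{\M'_\delta}(y)
\ge\varphi^{\M'_\delta}(z).
\end{equation}
If $O$ is piecewise linear, then Lemma~\ref{lem:affine} applies to $h_O$ with
the $k$ coordinate forms. We call all of these forms \emph{active}.

\medskip\noindent\emph{The operators at $x$.}
Let $C$ be the set of tuples $(c,r,v,w)\in L\times L^k\times L^k\times L^k$
with $w\le v$ componentwise. It is convex and has non-empty interior. Let
$h^*_O(c,r,v,w)$ be the value of $O$ at $x$ in $\F_c$ when its arguments take
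the values $r$, $v$, $w$ at $x$, $y$, $z$, respectively. Consider the linear
forms
\[
r_i,\quad w_i+c\quad\text{(\emph{active})},\qquad\qquad
v_i-c,\quad c,\quad -c\quad\text{(\emph{inactive})},
\]
where $1\le i\le k$. For $P=(c,r,v,w)$ and $P'=(c',r',v',w')$ in $C$, let $d$
be the maximum of $0$ and the values of these forms at $P-P'$. We claim that
\begin{equation}\label{eq:lip}
h^*_O(P)-h^*_O(P')\le d.
\end{equation}
Define $Z$ between the two models described by $P$ and $P'$ as follows. Put
$Z(x,x)=\max\{0,1-d\}$. On $\{y,z\}^2$, let $Z$ take the largest values allowed
by~\eqref{eq:atom}, and let it be $0$ elsewhere. Condition~\eqref{eq:atom}
holds because $r_i-r'_i\le d$. Since $w\le v$, the forms $v_i-c$ and $-c$ show
that $Z(y,y)$ and $Z(z,y)$ are at least $1-(d+c-c')$. So~\eqref{eq:forth} holds
at $(x,x)$, with both edges answered by the edge to~$y$. Since $w'\le v'$, the
forms $w_i+c$ and $c$ show that $Z(z,y)$ and $Z(z,z)$ are at least
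$1-(d+c'-c)$. So~\eqref{eq:back} holds at $(x,x)$, with both edges answered by
the edge to~$z$. At all other pairs these two conditions are trivial. Safety
now gives~\eqref{eq:lip}. Hence, if $O$ is piecewise linear,
Lemma~\ref{lem:affine} applies to $h^*_O$ as well.

\medskip\noindent\emph{The choice of $\delta$.}
Lemma~\ref{lem:affine} yields finitely many functions
$A=b+\sum_j\lambda_j\ell_j$ for all piecewise linear members of $\Theta$
together. Fix one such expression for each of them, and let $\sigma$ be the sum
of its coefficients at the active forms. Choose a rational
$\eta\in(0,\frac18]$ such that:
\begin{itemize}
\item in each expression, $\sigma=1$ or $\sigma\le1-\eta$;
\item in each expression, $b=0$ or $|b|\ge2\eta$;
\item for each quadratic $f\in\Theta$, the number $f(1,\dots,1)-f(0,\dots,0)$
is $1$ or at most $1-\eta$.
\end{itemize}
Put $\delta=\eta/16$.

Call a pair $(s,t)\in L^2$ \emph{narrow} if $s-t\le1-\eta$. Then $t$ or $1-s$
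is at least $\eta/2$, so $\Phi(s,t)\ge\frac12g(\eta/2)\ge\eta/8=2\delta$. Thus
a narrow pair satisfies the bounds in both~\eqref{eq:leaf}
and~\eqref{eq:root}. Next, $g$ is $1$-Lipschitz and has slope at least
$\frac34$ on $[0,\frac18]$. Hence
\begin{equation}\label{eq:shift}
\Phi(s+e,t+e)\ge\Phi(s,t)+e/4
\qquad\text{if }t,e\ge0\text{ and }t+e\le\tfrac18.
\end{equation}
It follows that, for $s,t\in L$,
\begin{equation}\label{eq:box}
\Phi(s,t)\ge g(\delta)\quad\text{implies}\quad
\Phi(s+\delta,t+\delta)\ge g(\delta)+\delta/4.
\end{equation}
Indeed, if $t+\delta\le\frac18$, we use~\eqref{eq:shift}. Otherwise,
$\Phi(s+\delta,t+\delta)\ge g(\frac18)-\delta/2\ge2\delta$.

\medskip\noindent\emph{The induction.}
We prove~\eqref{eq:leaf} and~\eqref{eq:root} simultaneously by induction
on~$\varphi$. Fix one of the states $z$ and $x$, and let $S$ and $T$ be the
values of $\varphi$ there in $\M_\delta$ and $\M'_\delta$, respectively.
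\begin{itemize}
\item Case $\varphi$ is a constant or a proposition: For $p$ at $z$ we have
$\Phi(1,\delta)=g(\delta)$. In all other cases $S=T$, so $(S,T)$ is narrow.

\item Case $\varphi=(a\to\psi)$: Let $(s,t)$ be the values of $\psi$ and let
$e=1-a$. If $t+e>\frac18$, then $T\ge\eta$, so $(S,T)$ is narrow. Otherwise
$T=t+e$ and $S\le s+e$, so $\Phi(S,T)\ge\Phi(s,t)$ by~\eqref{eq:shift}.

\item Case $\varphi=f(\psi_1,\dots,\psi_k)$ with $f$ quadratic: If
$f(1,\dots,1)-f(0,\dots,0)\le1-\eta$, then $(S,T)$ is narrow because $f$ is
monotone. Otherwise, Lemma~\ref{lem:quad} and the induction hypothesis give the
bound.

\item Case $\varphi=O(\psi_1,\dots,\psi_k)$ with $O$ piecewise linear: Let $P$
and $P'$ be the arguments of $h_O$ (at $z$) or $h^*_O$ (at $x$) that the
formulas $\psi_i$ determine in the two models. At $x$, both have first
coordinate $\delta$, and~\eqref{eq:leaves} shows that they lie in $C$ and that
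each inactive form has the same value at both. At either state, each active
form takes values in $[0,1+\delta]$ at $P$ and $P'$, and these values differ by
at most~$1$. By Lemma~\ref{lem:affine}, one of our functions
$A=b+\sum_j\lambda_j\ell_j$ satisfies $S\le A(P)$ and $T\ge A(P')$.

If $\sigma\le1-\eta$, then $S-T\le A(P)-A(P')\le1-\eta$. If $\sigma=1$ and
$b\ge2\eta$, then $T\ge2\eta$. If $\sigma=1$ and $b\le-2\eta$, then
$S\le1+\delta-2\eta\le1-\eta$. In these three cases $(S,T)$ is narrow.

It remains to consider $\sigma=1$ and $b=0$. Then $A$ is a convex combination
of active forms. By the monotonicity and concavity of $\Phi$,
\[
\Phi(S,T)\ge\Phi(A(P),A(P'))\ge\sum_j\lambda_j\,\Phi(\ell_j(P),\ell_j(P')).
\]
At $z$, each pair $(\ell_j(P),\ell_j(P'))$ consists of the values of some
$\psi_i$ at $z$, and the induction hypothesis gives~\eqref{eq:leaf}. At $x$,
the pair of an active form consists either of the values of some $\psi_i$ at
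$x$, or of the values of some $\psi_i$ at $z$ increased by~$\delta$. The
induction hypothesis and~\eqref{eq:box} give~\eqref{eq:root}.
\myend
\end{itemize}
\end{proof}

\begin{proof}[of Proposition~\ref{prop:same}]
Take $\delta$ from Lemma~\ref{lem:inv}. In both models let $p(y)=1$,
$p(z)=\delta$, and $\varrho(x,y)=1-\delta$. In the second model, let also
$\varrho(x,z)=\delta/4$. By~\eqref{eq:atom} and~\eqref{eq:back},
$\Zmax(x,x)\otimes\frac\delta4\le(1-\delta)\otimes\delta=0$. So
$\Zmax(x,x)\le1-\frac\delta4$.

Let $s$ and $t$ be the values of a formula $\psi$ over $\K\cup\Theta$ at $y$
and $z$, respectively. They are the same in both models.
By~\eqref{eq:leaves} and~\eqref{eq:leaf}, $t\le s$ and
$t+\frac12(1-s)\ge g(\delta)\ge\frac78\delta$. Since
$\frac\delta4\otimes t\le(1-\delta)\otimes s$, the extra edge does not affect
$\dia\psi$. If $t\ge\frac\delta4$, then $(\frac\delta4\fto t)=1$. Otherwise
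$1-s\ge\frac54\delta$, and hence
\[
((1-\delta)\fto s)\le s+\delta\le1-\tfrac\delta4\le(\tfrac\delta4\fto t).
\]
So the extra edge does not affect $[\varrho]\psi$ either. All remaining
operators either act pointwise or concern actions without edges. By induction,
every formula has the same value at $x$ in both models.
\myend
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dense}]
Let $\mathcal C$ be the set of uniform limits of term functions, of all
arities. Condition~\eqref{eq:safe} is preserved by composition and by limits,
so all members of $\mathcal C$ satisfy it. In particular they are
non-expansive, and it follows that $\mathcal C$ is closed under composition. We
must show that it contains every function satisfying~\eqref{eq:safe}.

\medskip\noindent\emph{Steps of almost constant length.}
Let $\omega(d)=d-\sgn(d)|d|^\gamma/\gamma$ for $d\in[-1,1]$, so that
$m_\gamma(v,u)=u+\omega(v-u)$. The function $\omega$ is odd and increasing. It
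satisfies $0<\omega(d)<d$ for $d>0$, and $\omega(d)/d\to1$ as $d\to0$. Let
$\omega^n$ be its $n$-th iterate and $\varepsilon_n=\omega^n(1)$. Then
$\varepsilon_n$ decreases to $0$ and $\varepsilon_{n+1}/\varepsilon_n\to1$.
Define terms by $c_0(u,v)=v$ and $c_{n+1}(u,v)=m_\gamma(c_n(u,v),u)$. By
induction,
\[ c_n(u,v)=u+\omega^n(v-u). \]
Thus $c_n(u,v)$ lies between $u$ and $v$, at distance at most $\varepsilon_n$
from~$u$. We regard it as a step from $u$ toward~$v$.

Fix $\eta\in(0,\frac14]$ and choose $j$ with $\varepsilon_j\le\eta$. Then
$\omega^n(\eta)\ge\varepsilon_{n+j}$ for all $n$, and
$\varepsilon_{n+j}/\varepsilon_n\to1$. So we can fix $n$ such that
$3\varepsilon_n\le\eta$ and
\begin{equation}\label{eq:step}
|c_n(u,v)-u|\ge(1-\eta)\varepsilon_n\qquad\text{whenever }|v-u|\ge\eta.
\end{equation}

\noindent\emph{Shifts.}
Let $e\in L$ and $N=\lfloor e/\varepsilon_n\rfloor$. Starting from $u$, make
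$N$ steps toward~$1$. The result $u_N$ is a term function of $u$, and
$u_N\le\min\{1,u+e\}$. Either $u_N>1-\eta$, or~\eqref{eq:step} applies to every
step, in which case $u_N\ge u+(1-\eta)N\varepsilon_n\ge u+e-2\eta$. So $u_N$ is
within $2\eta$ of $\min\{1,u+e\}$ for every~$u$. In the same way, steps toward
$0$ approximate $\max\{0,u-e\}$. Since $\eta$ was arbitrary, $\mathcal C$
contains $a\fto(\cdot)$ and $a\otimes(\cdot)$ for every $a\in L$.

\medskip\noindent\emph{The median.}
We use a deterministic form of the classical iteration for finding a
quantile~\cite{RM51}. Let $v_1,v_2,v_3\in L$ have median $\nu$, and put
\[ R(u)=c_n(c_n(c_n(u,v_1),v_2),v_3). \]
All points visited in these three steps are within $\eta$ of~$u$. Suppose that
$u\le\nu-2\eta$. At least two of the $v_i$ are at least $\nu$,
so~\eqref{eq:step} gives
\[
R(u)-u\ge2(1-\eta)\varepsilon_n-\varepsilon_n\ge\varepsilon_n/2.
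\]
Symmetrically, $R(u)-u\le-\varepsilon_n/2$ if $u\ge\nu+2\eta$. Since always
$|R(u)-u|\le\eta$, the set $L\cap[\nu-3\eta,\nu+3\eta]$ is closed under $R$,
and the orbit of $0$ enters it within $N=\lceil2/\varepsilon_n\rceil$
iterations. So $R^N(0)$ is a term function of $v_1,v_2,v_3$ that is always
within $3\eta$ of their median. Hence the median belongs to $\mathcal C$.
Setting one argument to $0$ or $1$ shows that $\min$ and $\max$ do too.

\medskip\noindent\emph{Arbitrary functions.}
Let $f$ satisfy~\eqref{eq:safe} and let
$\Gamma=\{0,\frac1N,\frac2N,\dots,1\}^k$. Following McShane's extension
formula~\cite{McS34}, put
\[ f_N(u)=\max_{v\in\Gamma}\Big(f(v)\otimes\min_i\,(v_i\fto u_i)\Big). \]
By the preceding steps, $f_N\in\mathcal C$. By~\eqref{eq:safe}, $f_N\le f$. If
$v\in\Gamma$ is obtained by rounding each coordinate of $u$ down, then
$f_N(u)\ge f(v)\ge f(u)-\frac1N$. Thus $f\in\mathcal C$.
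\myend
\end{proof}

\begin{proof}[of Corollary~\ref{cor:base}]
Let $\Theta$ be the given set. Its members are safe, so
$\Zmax\le\Lambda_\Theta$. Let $\varphi$ be a positive formula of $\fKo$ and let
$\varepsilon>0$. By Theorem~\ref{thm:dense}, each constant and connective in
$\varphi$ can be uniformly approximated by terms over $\{0,1,m_\gamma\}$. All
operators involved, including the modalities, are non-expansive in the supremum
norm. By induction on $\varphi$, some formula over $\Theta$ is therefore within
$\varepsilon$ of $\varphi$ at every state of every model. Hence
$\Lambda_\Theta(x,x')\le(\varphi^\M(x)\fto\varphi^\Mp(x'))+2\varepsilon$.
Theorem~\ref{thm:nguyen} now gives $\Lambda_\Theta\le\Zmax$.
\myend
\end{proof}

\begin{proof}[of Lemma~\ref{lem:half}]
Fix image-finite $\M$ and~$\Mp$. By safety and Theorem~\ref{thm:nguyen}, it
suffices to prove the following. For every positive formula $\varphi$ of $\fKo$
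and all $x$ and $x'$, some formula $\psi$ over $\Theta$ satisfies
$\psi^\M(x)\ge\varphi^\M(x)$ and $\psi^\Mp(x')\le\varphi^\Mp(x')$. We use
induction on~$\varphi$. Constants and propositions are immediate, and the cases
of $\land$, $\lor$, and $a\to(\cdot)$ follow by monotonicity.
\begin{itemize}
\item Case $\varphi=a\otimes\xi$: If $a=0$, take $\psi=0$. Otherwise choose $n$
with $2^{-n}\le a$. Apply the assumption of the lemma $n$ times to the formula
obtained for $\xi$, and then apply $(2^{-n}/a)\to(\cdot)$. This works because
$((2^{-n}/a)\fto2^{-n}v)=av$ for $v\in L$.

\item Case $\varphi=[\varrho]\xi$ or $\varphi=\dia\xi$: Let $Y$ and $Y'$ be the
finite sets of successors of $x$ and~$x'$. Let $\psi_{y,y'}$ be the formula
obtained for $\xi$ at $(y,y')$, and let
$\chi=\bigvee_{y\in Y}\bigwedge_{y'\in Y'}\psi_{y,y'}$, where an empty join is
$0$ and an empty meet is~$1$. Then $\chi^\M\ge\xi^\M$ on $Y$ and
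$\chi^\Mp\le\xi^\Mp$ on~$Y'$. Take $\psi=[\varrho]\chi$ or $\psi=\dia\chi$,
respectively.
\myend
\end{itemize}
\end{proof}

\begin{proof}[of Lemma~\ref{lem:gate}]
Consider the first assertion. The \emph{support} of a fuzzy Kripke model is the
two-valued model in which a $\varrho$-edge is present, or a proposition is
true, iff its degree is positive. Let $\xi$ be built from variables, $0$, $1$,
$\land$, $\lor$, $\Box$, and~$\Diamond$. In an image-finite model over the
product structure, $\xi$ has a positive value at a state iff it is true there
in the support. This follows by induction on $\xi$, because for $a>0$ both $av$
and $a\fto v$ are positive iff $v$ is.

We verify the assumption of Lemma~\ref{lem:half}. Let $\M$, $\Mp$, $y$, $y'$,
and $\varphi$ be given. Let $W$ be the finite set of states reachable in at
most $d$ steps from $y$ in $\M$ or from $y'$ in~$\Mp$. For a closed formula
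$\beta$, taken in negation normal form, put $\beta^\circ=(a\to\beta)$, where
$a\in(0,1]$ is a lower bound for the positive values of $\beta$ on~$W$. Then
$\beta^\circ$ is a formula over~$\K$. On $W$, it has value $1$ where $\beta$ is
true in the support, and value $0$ elsewhere.

If some closed $\beta$ is true at $y$ and false at $y'$ in the supports, take
$\psi=\beta^\circ$. Otherwise $y$ and $y'$ satisfy the same closed formulas,
since negations of closed formulas are closed. By assumption, some closed
instance $\alpha[\beta/q]$ is false at $y$, and hence also at~$y'$. At both
states, $G(\beta^\circ,(\lnot\beta)^\circ)$ then has value $1$ and
$H(\beta^\circ,(\lnot\beta)^\circ)$ has value~$0$. So
$\psi=\theta_\alpha(\varphi,\beta^\circ,(\lnot\beta)^\circ)$ has half the value
of $\varphi$ at both states, as required.

Consider the second assertion, and let $o$ be the given state. Regard the frame
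as a fuzzy frame whose $\varrho$-edges have degree~$1$. Add a state $o'$ with
the same outgoing edges as $o$, and states $x$ and $x'$ with
\[ \varrho(x,o)=\varrho(x',o)=\varrho(x',o')=\tfrac12. \]
Let $p(o)=1$ and $p(o')=\frac12$, and compare the resulting model with itself.
By~\eqref{eq:atom}, $\Zmax(o,o')\le\frac12$. By~\eqref{eq:back}, it follows
that $\Zmax(x,x')\le\frac12$.

We claim that $G\le H$ at $o$ and at $o'$, for all fuzzy values of $q$
and~$\bar q$. All edges reachable from these states have degree~$1$. Moreover,
$\alpha$ is true at both under all two-valued valuations, since $q$ occurs only
in the scope of modalities. Suppose that $G$ has value $a$ at one of them.
Declare $q$ true exactly where its value is at least~$a$. Within $d$ steps,
$\bar q$ has value at least $a$ wherever $q$ is declared false. Since $\alpha$
is true under this valuation, induction on its negation normal form shows that
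$H$ has value at least~$a$. This proves the claim.

So $\theta_\alpha$ coincides with $H$ at $o$ and~$o'$. The formula $H$ is a
lattice combination of constants and formulas beginning with a modality, and
$o$ and $o'$ have the same outgoing edges. Thus every formula over $\Theta$
that begins with $\theta_\alpha$ or with a modality has equal values at $o$
and~$o'$. By induction, every formula $\varphi$ over $\Theta$ satisfies
\[
\varphi(o')\le\varphi(o)\qquad\text{and}\qquad
\min\{\varphi(o'),\tfrac12\}=\min\{\varphi(o),\tfrac12\}.
\]
Indeed, this holds for propositions and constants, and it is preserved by
$\land$ and~$\lor$. It is preserved by $a\to(\cdot)$ because the two values are
equal or both at least $\frac12$, and $a\fto v$ is monotone in $v$ and at
least~$v$.

Consequently, $\dia\varphi$ has value $\frac12\varphi(o)$ at both $x$ and $x'$,
and $[\varrho]\varphi$ has value $\min\{1,2\varphi(o)\}$ at both. The
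multiplication in $\theta_\alpha$ is not in the scope of a modality. So the
value of $\theta_\alpha(\varphi_1,\varphi_2,\varphi_3)$ at a state is
determined by the values at that state of the $\varphi_i$ and of formulas over
$\Theta$ beginning with a modality. By induction, all formulas over $\Theta$
have equal values at $x$ and~$x'$. Hence $\Lambda_\Theta(x,x')=1$.
\myend
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tiling}]
In a two-valued frame, write $z\,R_i\,w$ if $w$ satisfies $\tau$ and is a
successor of a successor of $z$ that satisfies~$\mu_i$. Then $\Diamond_i$ and
$\Box_i$ are the modalities of the relation~$R_i$.

Let $\pi$ be a periodic tiling on $(\mathbb Z/N\mathbb Z)^2$. Take as states a
root $o$, the cells $z\in(\mathbb Z/N\mathbb Z)^2$, two states $z^0$ and $z^1$
for each cell, and states $e_0,\dots,e_n$. The edges are
\[
o\to z,\quad z\to e_{\pi(z)},\quad z\to z^i,\quad z^i\to e_i,\quad
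z^i\to z+d_i,\quad e_{j+1}\to e_j,
\]
for all cells $z$, $i\in\{0,1\}$, and $0\le j<n$. An infinite path starts at
every state other than $e_0,\dots,e_n$. So $\Diamond^j1\land\Box^{j+1}0$ is
true only at $e_j$, and $\mu_j$ is true exactly at the predecessors of~$e_j$.
As $T=\{3,\dots,n\}$, a cell $z$ satisfies $\mu_j$ iff $j=\pi(z)$, and its only
$R_i$-successor is $z+d_i$. Hence \eqref{eq:tiles}--\eqref{eq:commute} are true
at $o$ under all valuations.

Now suppose that all closed instances of $\alpha_D$ are true at a state $o$ of
an image-finite frame. Write $z\equiv w$ if $z$ and $w$ satisfy the same closed
formulas. If $w$ is not equivalent to any member of a finite set $Y$, then some
closed formula is true on $Y$ and false at $w$; take a disjunction of
separating formulas. Let $X$ be the set of successors of~$o$. It is finite, and
it is non-empty by~\eqref{eq:tiles}. We obtain three facts.
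\begin{enumerate}
\item[(a)] Every $R_i$-successor of a member of $X$ is equivalent to a member
of~$X$. Otherwise, a closed instance of~\eqref{eq:closure} would be false
at~$o$.
\item[(b)] If $z\equiv z'$ and $z'\,R_i\,w'$, then $z\,R_i\,w$ for some
$w\equiv w'$. Otherwise, some closed $\beta$ would be true at the finitely many
$R_i$-successors of $z$ and false at $w'$, and $\Box_i\beta$ would separate $z$
from~$z'$.
\item[(c)] If $z\in X$, $z\,R_0\,u\,R_1\,w$, and $z\,R_1\,u'\,R_0\,w'$, then
$w\equiv w'$. This follows from the closed instances of~\eqref{eq:commute}.
\end{enumerate}

Let $\bar X$ be the set of equivalence classes that meet~$X$. For each
$\xi\in\bar X$, choose a representative in $X$, a tile $t(\xi)\in T$ such that
$\mu_{t(\xi)}$ is true at the representative, and, for $i\in\{0,1\}$, an
$R_i$-successor of the representative. These exist by~\eqref{eq:tiles}. Let
$B_i(\xi)$ be the class of the chosen $R_i$-successor. By~(a), $B_i$ maps
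$\bar X$ into itself. By~(b) and~(c), $B_0B_1=B_1B_0$. By~\eqref{eq:tiles},
$\langle t(\xi),t(B_i(\xi))\rangle\in C_i$ for all $\xi$ and~$i$.

For $N=|\bar X|!$ we have $B_i^{2N}=B_i^N$. Fix any $\xi\in\bar X$. Then
\[ \pi(j,l)=t\big(B_0^{N+j}B_1^{N+l}(\xi)\big)\qquad(0\le j,l<N) \]
defines a periodic tiling for~$D$.
\myend
\end{proof}

\end{document}
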